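# A Mahler Inequality for Information Functions and Their Polars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $j$ be a closed information function on the nonnegative quadrant of $\mathbb R^n$, with polar $j^\infty$. The integrals of $j$ and $j^\infty$ over the unit cube are shown to have product at least $1/4$, in every dimension. Equality holds only for multiples of a coordinate function, and this conclusion is stable, uniformly in $n$. The bound persists for arbitrarily dependent arguments with uniform marginals. It follows from a reciprocity inequality for a functional which extends effective resistance from networks to all information functions on the quadrant. Finally, those functions are determined for which reciprocity is exact under all weightings. Among the functions given by set systems, they are Lehman's ideal ones.

**Key Words.** Information functions, polarity, Mahler inequality, blocking pairs, effective resistance, ideal clutters.

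## 1. Introduction and Summary

Information functions are the concave counterparts of gauge functions, and Pukelsheim (Ref. 1) showed that the polarity correspondence carries over to them. For gauges, the main quantitative fact about polarity is that a symmetric convex body and its polar cannot both be small. This is Mahler's problem. Saint-Raymond (Ref. 2) obtained the sharp bound for unconditional bodies, that is, for isotone gauges on the nonnegative quadrant. Bourgain and Milman (Ref. 3) obtained the general bound up to a factor $c^n$, and a recent preprint (Ref. 4) gives the sharp symmetric bound.

We prove a sharp inequality of this kind in the concave case. Every closed information function $j$ on $\mathbb R^n_+$ satisfies
$$\int_{[0,1]^n} j(x)\,dx\ \int_{[0,1]^n} j^\infty(u)\,du\ \ge\ \frac14 . \tag{1}$$
Lebesgue measure may be replaced, in either factor, by any probability law with uniform marginals.

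The quadrant accommodates every experimental design problem with finitely many settings. If $\phi$ is a criterion and $M_i$ is the information matrix of the $i$th setting, then $j(x)=\phi(\sum x_iM_i)$ is the information obtained from the allocation $x$. The polar $j^\infty(u)$ is the least cost of one unit of information at prices $u$. Thus (1) says that, if random allocations yield little information, then information is expensive at random prices, however many settings are available.

The closest earlier results require integrality. In a network, let $j$ be the length of a shortest path between two terminals, so that $j^\infty$ is the maximal flow. Duffin (Ref. 5) identified effective resistance as an extremal length. Lyons, Pemantle, and Peres (Ref. 6) bounded the expected values of $j$ and $j^\infty$ from below by resistance and conductance, for independent exponential arguments. Lovász (Ref. 7) extended this to polyhedra whose blocker has integral vertices; see also Ref. 8. These bounds rest on a weighted Euclidean energy. That energy is quadratic in $j$, and so cannot bound the mean of an arbitrary information function from below.

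For general unit sets, Ref. 9 gives an upper bound on a product of Gaussian measures, under a symmetry assumption. Fox (Ref. 10) bounds a product of covolumes from below, for sets invariant under a cocompact group. Inequality (1) requires no integrality, symmetry, or independence.

In Section 2, we replace the Euclidean energy by one which is linear in $j$, and prove a reciprocity inequality for the resulting *resistance*. In Section 3, the resistance is identified as twice the least mean value of $j$ under prescribed uniform marginals. This gives (1), its analogues for other moments and for tail probabilities, and stability. It also covers orthogonally invariant criteria on nonnegative definite matrices, where invariance cannot be dropped. Section 4 characterizes exact reciprocity, and ends with a question on independent exponential variables which we have not settled.

We recall some notation from Ref. 1. An information function on $\mathbb R^n_+$ is nonnegative, positive in the interior, positively homogeneous, and concave. Throughout, $j$ is also closed, i.e., upper semicontinuous. Put
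$$C=\{j\ge1\},\qquad D=C^\infty=\{v\mid\langle v,y\rangle\ge1,\ \forall y\in C\}=\{j^\infty\ge1\}.$$
Then
$$j(x)=\inf_{v\in D}\langle x,v\rangle,\qquad j^\infty(u)=\inf_{y\in C}\langle y,u\rangle .$$
The sets which occur as $C$ or $D$ are precisely the nonempty closed convex subsets of $\mathbb R^n_+$ which miss $0$ and recede in all directions of $\mathbb R^n_+$. We write $\operatorname{supp}v=\{i\mid v_i>0\}$. A *weighting* is a vector $r\in(0,\infty)^n$, and $1/r$ is formed componentwise.

## 2. The Resistance of an Information Function

Let $V$ be a random vector in $\mathbb R^n_+$, and let $V'$ be an independent copy. For a weighting $r$, the *energy* of $V$ is
$$e_r(V)=\sum_i r_i\,E\min(V_i,V_i')=\sum_i r_i\int_0^\infty P(V_i>\tau)^2\,d\tau .$$
This is a convex function of the law of $V$. The *resistance* of $j$ is
$$R_j(r)=\inf\{e_r(V)\mid V\in D\text{ almost surely}\}.$$
Accordingly, $R_{j^\infty}$ is an infimum over random vectors in $C$.

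**Lemma 2.1.** For each $c$, the laws with $e_r\le c$ form a weakly compact set. Hence the infimum $R_j(r)$ is attained, and $0<R_j(r)<\infty$.

**Proof.** Tightness follows from $r_i\tau P(V_i>\tau)^2\le e_r(V)$. The probability of the open set $\{v_i>\tau\}$ is weakly lower semicontinuous. By Fatou's lemma, so is $e_r$. Constant vectors have finite energy, and energy zero forces $V=0$, whereas $0\notin D$. □

The next lemma is the key step. With random vectors $V$ and $Y$ in $\mathbb R^n_+$, associate the functions
$$a_i(\tau)=P(V_i>\tau),\qquad b_i(\tau)=E\big[Y_i\,1\{\tau Y_i<1\}\big],\qquad \tau>0 . \tag{2}$$

**Lemma 2.2.** If $V$ and $Y$ are independent, and $V',Y'$ are independent copies, then
$$\int a_i^2=E\min(V_i,V_i'),\qquad \int b_i^2=E\min(Y_i,Y_i'),\qquad \int a_ib_i=E\min(V_iY_i,1).$$

**Proof.** For $v\ge0$ and $y,y'>0$,
$$\int_0^\infty y1\{\tau y<1\}\;y'1\{\tau y'<1\}\,d\tau=yy'\min(1/y,1/y')=\min(y,y'),$$
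$$\int_0^\infty 1\{v>\tau\}\;y1\{\tau y<1\}\,d\tau=\min(vy,1). \tag{3}$$
The outer equalities also hold when $y$ or $y'$ vanishes. Take expectations and apply Tonelli's theorem. The formula for $a_i$ was noted above. □

These identities are the covariance computation behind the classical time inversion $B(y)\mapsto yB(1/y)$ of Brownian motion. They link the energy to polarity.

**Theorem 2.1.** Every closed information function $j$ on $\mathbb R^n_+$ and every weighting $r$ satisfy
$$R_j(r)\,R_{j^\infty}(1/r)\ \ge\ 1. \tag{4}$$

**Proof.** Let $V\in D$ and $Y\in C$ be independent minimizers. Since $\langle V,Y\rangle\ge1$,
$$\sum_i\min(V_iY_i,1)\ge\min(\langle V,Y\rangle,1)=1 .$$
Lemma 2.2 and the Cauchy–Schwarz inequality give
$$1\le\sum_i\int a_ib_i\le\Big(\sum_i r_i\int a_i^2\Big)^{1/2}\Big(\sum_i r_i^{-1}\int b_i^2\Big)^{1/2}=\big(e_r(V)\,e_{1/r}(Y)\big)^{1/2}. \tag{5}$$
□

For example, $j(x)=\sum x_i$ has resistance $\sum r_i$, and $j(x)=\min x_i$ has resistance $(\sum 1/r_i)^{-1}$. These are the laws for resistors in series and in parallel.

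## 3. Mean Values of Polar Functions

A nonnegative random variable $Z$ will be said to have *scale at least* $\rho>0$ if
$$E[Z\,1_A]\ge\tfrac12\rho\,P(A)^2,\qquad\text{for every event }A. \tag{6}$$
This holds whenever $P(Z\le t)\le t/\rho$ for all $t>0$, because then $P(A\cap\{Z>t\})\ge P(A)-t/\rho$. In particular, it holds when $Z$ has a density bounded by $1/\rho$.

Let $W$ be uniform on $[0,1]$.

**Lemma 3.1.** If $Z$ has scale at least $\rho$, then $P(Z\le t)\le2t/\rho$ for $t>0$. Moreover,
$$Eh(Z)\ge Eh(\rho W)$$
for every nondecreasing closed concave function $h$ on $[0,\infty)$ which is integrable near $0$.

**Proof.** The first assertion is (6) for $A=\{Z\le t\}$. The same event gives
$$E(t-Z)_+\le\max_{0\le p\le1}\big(tp-\rho p^2/2\big)=E(t-\rho W)_+ .$$
There is a nonnegative measure $m$ on $(0,\rho]$ such that
$$h(\min(z,\rho))=h(\rho)-\int(t-z)_+\,m(dt).$$
Integration with respect to $m$ completes the proof. □

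The next theorem gives the meaning of resistance. Its proof is a rearrangement argument, of a type familiar from extremal problems with fixed marginals (cf. Ref. 11).

**Theorem 3.1.** Let $X_1,\dots,X_n$ be arbitrarily dependent, with $X_i$ of scale at least $r_i$. Then $j(X)$ has scale at least $R_j(r)$. Furthermore,
$$R_j(r)=2\min Ej(X),$$
where the minimum extends over all joint laws for which each $X_i$ is uniform on $[0,r_i]$.

**Proof.** Fix $\varepsilon>0$ and a dense sequence in $D$. Let $V$ be the first member of this sequence with $\langle X,V\rangle\le j(X)+\varepsilon$. Let $A$ be an event of positive probability, and let $\tilde V$ have the conditional law of $V$ given $A$. By (6),
$$E\big[\langle X,V\rangle1_A\big]=\sum_i\int_0^\infty E\big[X_i1_{A\cap\{V_i>\tau\}}\big]d\tau\ \ge\ \tfrac12P(A)^2e_r(\tilde V)\ \ge\ \tfrac12P(A)^2R_j(r).$$
Letting $\varepsilon\to0$ proves the first assertion. In particular, $Ej(X)\ge R_j(r)/2$.

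Conversely, let $V$ be a minimizer for $R_j(r)$, independent of $W$. Put
$$X_i=r_i\big[P(V_i'>V_i\mid V)+W\,P(V_i'=V_i\mid V)\big].$$
Then $X_i$ is uniform on $[0,r_i]$. For each $\tau$, the events $\{V_i>\tau\}$ and $\{X_i<r_ia_i(\tau)\}$ agree almost surely. Therefore,
$$Ej(X)\le E\langle X,V\rangle=e_r(V)/2. \qquad\square$$

With Lemma 3.1, this bounds the information-like functions $h\circ j$ of Ref. 1: for $h$ as in that lemma,
$$E\,h(j(X))\ge\int_0^1h\big(R_j(r)t\big)\,dt .$$

Write $\|Z\|_p=(EZ^p)^{1/p}$ and $\|Z\|_0=\exp E\log Z$. Thus $\|W\|_p=(1+p)^{-1/p}$ and $\|W\|_0=1/e$. Our main inequality is the following.

**Theorem 3.2.** Let $j$ be a closed information function on $\mathbb R^n_+$. Suppose that $X_i$ has scale at least $r_i$ and $U_i$ has scale at least $1/r_i$, for each $i$, the dependence being arbitrary. Then, for $p,q\in(-1,1]$ and $s,t>0$,
$$\|j(X)\|_p\ \|j^\infty(U)\|_q\ \ge\ \|W\|_p\,\|W\|_q, \tag{7}$$
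$$P\big(j(X)\le s\big)\ P\big(j^\infty(U)\le t\big)\ \le\ 4st. \tag{8}$$
In particular, $Ej(X)\,Ej^\infty(U)\ge1/4$. The constant in (7) is best possible for every $n$, and that in (8) for $n\ge4$.

**Proof.** Apply Theorem 3.1 and Lemma 3.1 to both $j$ and $j^\infty$, with $h(z)=z^p/p$, $z^q/q$, or $\log z$. Multiply the resulting bounds and use (4).

Equality holds in (7) for $j(x)=x_1$ and uniform marginals. For (8), take
$$j(x)=\min(x_1,x_2)+\min(x_3,x_4),\qquad j^\infty(u)=\min(u_1+u_2,\,u_3+u_4).$$
Reducing modulo 1, put
$$X=(W,\ W+\tfrac12,\ -W,\ \tfrac12-W),\qquad U=(W,\ \tfrac12-W,\ W+\tfrac12,\ -W).$$
All marginals are uniform, and $j(X)=j^\infty(U)=1/2$ almost surely. Hence equality holds for $s=t=1/2$. □

Inequality (8) contains a bound on covolumes. For boxes $Q=\prod[0,\alpha_i]$ and $Q'=\prod[0,\beta_i]$ with $\alpha_i\beta_i\ge L>0$ for all $i$,
$$\frac{\operatorname{vol}(Q\setminus C)}{\operatorname{vol}Q}\cdot\frac{\operatorname{vol}(Q'\setminus C^\infty)}{\operatorname{vol}Q'}\le\frac4L .$$

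We turn to equality in (1). Since $(cj)^\infty=j^\infty/c$, the two integrals may be assumed equal.

**Theorem 3.3.** For every $\eta>0$ there is an $\varepsilon>0$, not depending on $n$, with the following property. If
$$\int_{[0,1]^n}j=\int_{[0,1]^n}j^\infty\le\frac{1+\varepsilon}2,$$
then $\int_{[0,1]^n}|j(x)-x_i|\,dx\le\eta$ for some $i$. In particular, equality holds in (1) if and only if $j(x)=cx_i$ for some $i$ and some $c>0$.

**Proof.** We write $o(1)$ for quantities which tend to zero with $\varepsilon$, uniformly in $n$ and $j$. Let $X$ and $U$ be independent and uniform on the cube. The gradients $V=\nabla j(X)$ and $Y=\nabla j^\infty(U)$ exist almost surely. By concavity and homogeneity,
$$V\in D,\qquad Y\in C,\qquad j(X)=\langle X,V\rangle,\qquad j^\infty(U)=\langle Y,U\rangle .$$
Regard $a=(a_i)$ and $b=(b_i)$ from (2) as elements of $L^2((0,\infty);\mathbb R^n)$. By (6), $EX_iV_i\ge\|a_i\|^2/2$. By (6) and Lemma 2.2, also $EU_iY_i\ge\|b_i\|^2/2$. With (5), this gives
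$$\|a\|^2,\ \|b\|^2\le1+\varepsilon,\qquad\langle a,b\rangle\ge1 .$$
Consequently, both norms are $1+o(1)$, and
$$\|a-b\|=o(1),\qquad E\Big|\sum_i\min(V_iY_i,1)-1\Big|=\langle a,b\rangle-1=o(1). \tag{9}$$

*Step 1: passage to independent summands.* Put $V_i^*=\int_0^\infty1\{X_i<a_i(\tau)\}\,d\tau$. This is a function of $X_i$ with the same law as $V_i$. Let $\Delta$ be the symmetric difference of $\{V_i>\tau\}$ and $\{V_i^*>\tau\}$, and let $\delta_i(\tau)=P(\Delta)$. Since $|X_i-a_i(\tau)|$ has a density bounded by 2,
$$E\big[X_i1\{V_i>\tau\}\big]-\tfrac12a_i(\tau)^2=E\big[|X_i-a_i(\tau)|\,1_\Delta\big]\ge\tfrac14\delta_i(\tau)^2 .$$
Summation and integration give $\|\delta\|^2\le4Ej(X)-2\|a\|^2=o(1)$. By (3),
$$\sum_iE\big|\min(V_iY_i,1)-\min(V_i^*Y_i,1)\big|\le\langle\delta,b\rangle=o(1).$$
In the same way, replace $Y_i$ by a function $Y_i^*$ of $U_i$. The variables $\xi_i=\min(V_i^*Y_i^*,1)$ are independent, and $E|\sum\xi_i-1|=o(1)$ by (9). They lie in $[0,1]$, so
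$$E\exp\sum\xi_i\le\exp\Big((e-1)\sum E\xi_i\Big)$$
is bounded. Hence $E(\sum\xi_i-1)^2=o(1)$, and
$$\sum_i\operatorname{Var}\xi_i=o(1). \tag{10}$$

*Step 2: one summand dominates.* Fix $\theta\in(1/2,1)$. The operator $(Sf)(\tau)=\theta f(\theta\tau)$ is a contraction of $L^2$. With $Z_i=V_iY_i$, Lemma 2.2 gives
$$\sum_iE\min(Z_i,\theta)=\langle Sa,b\rangle,\qquad\sum_iE\min(\theta Z_i,1)=\langle a,Sb\rangle .$$
These quantities differ by at most $2\|b\|\,\|a-b\|=o(1)$. Consider the nonnegative functions
$$H(z)=\frac{\min(z,1)-\min(z,\theta)}{1-\theta},\qquad K(z)=\frac{\min(z,1)-\min(\theta z,1)}{1-\theta}.$$
We have just shown that $\sum EH(Z_i)=\sum EK(Z_i)+o(1)$. Also, $H(z)+K(z)\ge\min(z,1)$ and $H(z)\le1\{z>\theta\}$. Therefore,
$$\sum_iP(\xi_i>\theta)\ge\tfrac12-o(1).$$
If $E\xi_i\le2\theta-1$ held for all $i$, then (10) and Chebyshev's inequality would make this sum $o(1)$. Since $\theta$ is arbitrary, some index $i$ has $E\xi_i=1-o(1)$.

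*Step 3: identification of $j$.* For this index, $\int a_ib_i=1-o(1)$, whence $\|a_i\|^2\ge1-o(1)$. It follows that
$$EX_iV_i=\tfrac12+o(1),\qquad\sum_{l\ne i}EX_lV_l=o(1). \tag{11}$$
Fix $\gamma\in(0,1)$. Then
$$P(V_i<1-\gamma)\,P(Y_i<1+\gamma)\le P(\xi_i<1-\gamma^2)=o(1).$$
The second factor stays away from zero, because $(1+\gamma)P(Y_i\ge1+\gamma)^2\le1+\varepsilon$. As $\gamma$ is arbitrary, $E(1-V_i)_+=o(1)$. Together with (11), this yields $E|X_iV_i-X_i|=o(1)$, and then $E|j(X)-X_i|=o(1)$. □

In the opposite direction, Jensen's inequality bounds the product in (1) by $n/4$. The geometric mean, whose polar is $n$ times itself, gives $n(1+1/n)^{-2n}\ge n/e^2$. Thus the largest value of the product is of order $n$.

Because no independence is required, Theorem 3.2 applies to eigenvalues.

**Corollary 3.1.** Let $\phi$ be a closed, orthogonally invariant information function on the nonnegative definite $s\times s$ matrices. Let $M$ and $N$ be random nonnegative definite matrices. Suppose that, for each of them and for all $t>0$, the expected number of eigenvalues in $[0,t]$ is at most $st$. Then
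$$E\phi(M)\ E\phi^\infty(N)\ge1/4 .$$

**Proof.** Put $j(x)=\phi(\operatorname{diag}x)$, and let $\lambda$ denote the vector of eigenvalues. For symmetric matrices $A$ and $B$, one has $\operatorname{tr}AB=\langle\lambda(A),T\lambda(B)\rangle$ with $T$ doubly stochastic. Birkhoff's theorem and the symmetry of $j$ then give $\phi^\infty(B)\ge j^\infty(\lambda(B))$. Now list the eigenvalues of $M$ and $N$ in uniformly random order. Every component has scale at least 1, so Theorem 3.2 applies. □

Invariance is needed here. Take $\phi(M)=c'Mc$ with $c=s^{-1/2}(1,\dots,1)'$, so that $\phi^\infty(N)=1/c'N^{-1}c$. Let $M=N$ be diagonal with entries $W+i/s$ modulo 1. Then $E\phi(M)=1/2$, while $\phi^\infty(N)\le(\sum_{i\le s}1/i)^{-1}$ tends to zero.

## 4. Reciprocal Information Functions

We call $j$ *reciprocal* if equality holds in (4) for every weighting. By Theorem 3.1, this means that, for every $r$, the bound $Ej(X)\,Ej^\infty(U)\ge1/4$ is attained by some joint laws with uniform marginals on $[0,r_i]$ and $[0,1/r_i]$.

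A pair $v\in D$, $y\in C$ is *tight* if $\langle v,y\rangle=1$. We say that $j$ has the *single crossing property* if $C$ and $D$ are polyhedra and, for every tight pair of vertices, $\operatorname{supp}v$ and $\operatorname{supp}y$ have exactly one index in common. We shall show that the two notions coincide.

A point $v\in D$ is *least* if every $w\in D$ with $\operatorname{supp}w\subset\operatorname{supp}v$ satisfies $w\ge v$, and likewise for $C$. Least points are extreme. They are determined by their supports, so there are only finitely many. The *carrier* of a random vector is the smallest closed set which contains it almost surely.

**Lemma 4.1.** Suppose that equality holds in (4) for one weighting $r$. Let $V\in D$ and $Y\in C$ be minimizers, with carriers $\mathcal S$ and $\mathcal T$, and put $R=R_j(r)$. Then:

(a) $\sum_i\min(v_iy_i,1)=1$ for all $v\in\mathcal S$ and $y\in\mathcal T$;

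(b) $r_ia_i=Rb_i$ for every $i$;

(c) all points of $\mathcal S$ and $\mathcal T$ are least;

(d) if $v\in\mathcal S$ and $v_i>0$, then some $y\in\mathcal T$ satisfies $v_iy_i=1$ and $\operatorname{supp}v\cap\operatorname{supp}y=\{i\}$, and the same holds with $\mathcal S$ and $\mathcal T$ interchanged.

**Proof.** Take $V$ and $Y$ independent. Both inequalities in (5) are equalities. The first gives (a), by continuity. The second gives $r_ia_i=\lambda b_i$, first almost everywhere and then everywhere by right continuity. Multiplying by $a_i$, integrating, and summing gives $\lambda=R$.

By (b), the measures $r_iP(V_i\in\cdot)$ and $R\,E[Y_i1\{1/Y_i\in\cdot\}]$ agree on $(0,\infty)$. Hence, if $v\in\mathcal S$ and $v_i>0$, there are $y^m\in\mathcal T$ with $y^m_i\to1/v_i$. By (a), $y^m_l\to0$ for every other $l\in\operatorname{supp}v$. If $w\in D$ and $\operatorname{supp}w\subset\operatorname{supp}v$, then
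$$1\le\langle w,y^m\rangle\to w_i/v_i .$$
Thus $v$ is least, and the argument for $\mathcal T$ is symmetric. In particular, both carriers are finite. So the sequence $y^m$ may be taken constant, which proves (d). □

We call the point $y$ in (d) a *witness* for $v$ at $i$.

Suppose that $D_i=\{v\in D\mid v_i=0\}$ is nonempty. Viewed as a subset of $\mathbb R^{n-1}_+$, it is the polar of the unit set $C_i$ of a closed information function $j_i$. Deleting the $i$th coordinate maps $C$ into $C_i$.

**Lemma 4.2.** If $j$ is reciprocal and $D_i\neq\emptyset$, then $j_i$ is reciprocal.

**Proof.** Fix a weighting $r'$ of the other coordinates, and put $\rho=R_{j_i^\infty}(1/r')$. For any $r$ extending $r'$, deletion of the $i$th coordinate shows that $R_{j^\infty}(1/r)\ge\rho$. Hence $R_j(r)\le1/\rho$.

Let $r_i\to\infty$. By Lemma 2.1, the minimizers have a weak limit point $V$. It lies in $D$, has $V_i=0$, and satisfies $e_{r'}(V)\le1/\rho$. So $R_{j_i}(r')\rho\le1$, and Theorem 2.1 gives equality. □

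**Theorem 4.1.** A closed information function on $\mathbb R^n_+$ is reciprocal if and only if it has the single crossing property.

**Proof.** For random vectors $V$ and $Y$, we write
$$p_i=P(V_i>0),\qquad f=EV,\qquad g=EY .$$

*Sufficiency.* Fix $r$. To a law of $V$ on the vertices of $D$, assign the vector $x=(r_ip_i)$, and then the set of all laws carried by those vertices which minimize $\langle x,\cdot\rangle$. By Kakutani's theorem, this correspondence has a fixed point. At a fixed point,
$$\rho:=j(x)=\langle x,f\rangle>0 .$$
Since $x/\rho\in C$, there is a random vertex $Y$ of $C$, independent of $V$, with $g\le x/\rho$. Now
$$1\le E\langle V,Y\rangle=\langle f,g\rangle\le\langle f,x/\rho\rangle=1.$$
So $(V,Y)$ is almost surely tight. Also $g=x/\rho$, because $x$ and $f$ have the same support.

By single crossing, $V_iY_i=1$ whenever both factors are positive. Independence therefore yields numbers $d_i>0$ with $V_i\in\{0,d_i\}$ and $Y_i\in\{0,1/d_i\}$. Consequently,
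$$e_r(V)=\sum r_id_ip_i^2=\rho,\qquad e_{1/r}(Y)=\sum d_ig_i^2/r_i=1/\rho .$$
Thus equality holds in (4).

*Necessity.* We use induction on $n$, the case $n=1$ being trivial. Let $j$ be reciprocal.

*Step 1: each coordinate of a minimizer takes at most one positive value.* Fix $r$, and adopt the notation of Lemma 4.1. Suppose that $v,v'\in\mathcal S$ and $v_k>v_k'>0$. Let $y$ and $y'$ be their respective witnesses at $k$.

Since $v_ky_k'>1$, part (a) shows that $\operatorname{supp}y'$ meets $\operatorname{supp}v$ only in $k$. It meets $\operatorname{supp}v'$ only in $k$ as well. Since $0<v'_ky_k<1$, part (a) shows that all products $v'_ly_l$ are less than 1 and sum to 1. Thus $y$ is tight with both $v$ and $v'$, and $y_l>0$ for some $l\ne k$.

A witness $w$ for $y$ at $l$ has $w_k=0$ and $\langle w,y'\rangle\ge1$. Hence $y'_i>0$ for some $i\ne k$. Then $v$ and $v'$ lie in $D_i$, and they are extreme points of this set. By Lemma 4.2 and induction, $j_i$ has the single crossing property.

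Write the projection of $y$ as a convex combination of vertices of $C_i$, plus a nonnegative remainder. Every vertex used is tight with both $v$ and $v'$, and the remainder vanishes at $k$. Some vertex $z$ which is used therefore has $z_k>0$. Single crossing gives $v_kz_k=1=v'_kz_k$, a contradiction.

By (d), it follows that $V_i\in\{0,d_i\}$ and $Y_i\in\{0,1/d_i\}$ for suitable $d_i>0$. By (a), every pair in $\mathcal S\times\mathcal T$ is tight and has exactly one common index. Letting $\tau\to0$ in (b), we obtain
$$r_ip_i=Rg_i,\qquad\langle f,g\rangle=1 . \tag{12}$$

*Step 2: for every weighting $\omega$, there are $r$ and a minimizer $V$ with $r_ip_i=\omega_if_i$ for all $i$.* Let $\mathcal L$ be the finite set of least points of $D$. By Lemma 4.1, it carries all minimizers, for every $r$.

Given $\varepsilon>0$ and a law on $\mathcal L$, put
$$r_i=\omega_i\,(f_i+\varepsilon)/(p_i+\varepsilon).$$
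These weightings stay in a compact subset of $(0,\infty)^n$ which does not depend on $\varepsilon$. Assign to the given law the convex set of laws on $\mathcal L$ which minimize $e_r$. Kakutani's theorem provides a fixed point. A limit point as $\varepsilon\to0$ has the required property.

*Step 3: approximation of a tight pair.* Write $|v|^2_\omega=\sum\omega_iv_i^2$. For $r$ and $V$ as in Step 2, and a corresponding minimizer $Y$, relation (12) becomes
$$g_i=\omega_if_i/R,\qquad|f|_\omega^2=R,\qquad|g|_{1/\omega}^2=1/R .$$
Let $(v,y)$ be any tight pair. Since $f\in D$ and $g\in C$, we have $\langle v,g\rangle\ge1$ and $\langle f,y\rangle\ge1$. Expanding the squares gives
$$|v-f|_\omega^2+|y-g|_{1/\omega}^2\ \le\ |v|_\omega^2+|y|_{1/\omega}^2-R-1/R .$$
Choose $\omega_i=(y_i+\delta)/(v_i+\delta)$ with $\delta>0$. As $R+1/R\ge2$, the right-hand side is at most $\delta\sum(v_i+y_i)$.

Let $\delta\to0$ along a sequence for which the laws of $V$ and $Y$ converge. The limit laws are carried by least points. Every pair of points in their carriers still has exactly one common index. Their means satisfy
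$$f_i=v_i\ \text{ if } y_i>0\text{ or }v_i=0,\qquad g_i=y_i\ \text{ if }v_i>0\text{ or }y_i=0, \tag{13}$$
because in these cases $\omega_i$, respectively $1/\omega_i$, stays away from zero.

First apply this to $y=x/j(x)$, where $x$ is an interior point of the quadrant, and to a point $v$ minimizing $\langle x,\cdot\rangle$ over $D$. By (13), $v=f$ lies in the convex hull of $\mathcal L$. Hence $j(x)=\min_{w\in\mathcal L}\langle x,w\rangle$ in the interior, and by closedness everywhere. So $D$ is a polyhedron whose vertices are least. By symmetry, the same is true of $C$.

Finally, let $(v,y)$ be a tight pair of vertices. By (13), every point $w$ in the carrier of the limit law of $V$ has $\operatorname{supp}w\subset\operatorname{supp}v$. Both $w$ and $v$ are least, so $w=v$. Likewise, the limit law of $Y$ is concentrated at $y$. Therefore $v$ and $y$ have exactly one common index. □

For a nonempty family $\mathcal A$ of nonempty subsets of $\{1,\dots,n\}$, put
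$$j_{\mathcal A}(x)=\min_{A\in\mathcal A}\sum_{i\in A}x_i .$$
The family is *ideal* if all vertices of $\{j_{\mathcal A}\ge1\}$ are 0–1 vectors. This is the class characterized by Lehman's width-length inequality (Ref. 12).

**Corollary 4.1.** The function $j_{\mathcal A}$ is reciprocal if and only if $\mathcal A$ is ideal.

**Proof.** The vertices of $D$ are 0–1 vectors, and a tight pair of 0–1 vectors has exactly one common index. Conversely, let $y$ be a vertex of $C$ with $y_i>0$. Some vertex $v$ of $D$ with $v_i=1$ is tight with $y$, since otherwise $y_i$ could be moved in both directions within $C$. Single crossing gives $y_i=1$. □

For an ideal family, the sufficiency proof shows that $R_j(r)$ is the minimum of $\sum r_iP(i\in A)^2$ over random members $A$ of $\mathcal A$. For the paths between two terminals of a network, this is the effective resistance, and equality in (4) is the reciprocity of Ref. 5.

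One question remains open. Let $X$ have independent exponential components of mean 1. Theorem 3.2 gives $Ej(X)\,Ej^\infty(X)\ge1/4$. The product equals 1 for every linear $j$, and it is at least 1 for ideal families by Ref. 7. We conjecture, but have not proved, that it is at least 1 for every information function on the quadrant.

## References

1. PUKELSHEIM, F., *On Information Functions and Their Polars*, Journal of Optimization Theory and Applications, Vol. 41, pp. 533–546, 1983.
2. SAINT-RAYMOND, J., *Sur le Volume des Corps Convexes Symétriques*, Séminaire d'Initiation à l'Analyse, Université Paris VI, 1980–1981.
3. BOURGAIN, J., and MILMAN, V. D., *New Volume Ratio Properties for Convex Symmetric Bodies in $\mathbb R^n$*, Inventiones Mathematicae, Vol. 88, pp. 319–340, 1987.
4. OPENAI, *Symplectic Balls in Symmetric Polar Products*, Preprint, github.com/openai/math, 2026.
5. DUFFIN, R. J., *The Extremal Length of a Network*, Journal of Mathematical Analysis and Applications, Vol. 5, pp. 200–215, 1962.
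6. LYONS, R., PEMANTLE, R., and PERES, Y., *Resistance Bounds for First-Passage Percolation and Maximum Flow*, Journal of Combinatorial Theory, Series A, Vol. 86, pp. 158–168, 1999.
7. LOVÁSZ, L., *Energy of Convex Sets, Shortest Paths, and Resistance*, Journal of Combinatorial Theory, Series A, Vol. 94, pp. 363–382, 2001.
8. ALBIN, N., CLEMENS, J., FERNANDO, N., and POGGI-CORRADINI, P., *Blocking Duality for p-Modulus on Networks and Applications*, Annali di Matematica Pura ed Applicata, Vol. 198, pp. 973–999, 2019.
9. ARTSTEIN-AVIDAN, S., SADOVSKY, S., and WYCZESANY, K., *A Zoo of Dualities*, Journal of Geometric Analysis, Vol. 33, 2023.
10. FOX, D. J. F., *Covolume Products of Invariant Convex Bodies and Hyperbolic Affine Spheres*, arXiv:2611.36372, 2026.
11. MEILIJSON, I., and NÁDAS, A., *Convex Majorization with an Application to the Length of Critical Paths*, Journal of Applied Probability, Vol. 16, pp. 671–677, 1979.
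12. LEHMAN, A., *On the Width-Length Inequality*, Mathematical Programming, Vol. 17, pp. 403–417, 1979.
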